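# How Many Trajectories Do Preferences Need? The Minimax Regret of RL with $n$-wise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning with $n$-wise comparisons, in which an overseer labels every pair in a group of trajectories. We ask what regret is possible over a budget of $N$ trajectories when the agent chooses the size of each group, up to a cap $n$. Consider known dynamics, adversarial initial states, and $d$-dimensional generalized linear preferences that need not be transitive. For all $d\ge2$, $N\ge d^3$ and $2\le n\le N$, we prove that the minimax regret is
$$\Theta\Big(d\sqrt{N\log N/n}\;+\;d\log d\,\log N\Big),$$
with constants depending only on the link function. Large groups thus give logarithmic regret without any gap assumption. For a fixed initial state, $\Omega(d\log N)$ regret remains necessary even if each trajectory is compared with all earlier ones. Learning an $\varepsilon$-optimal policy takes $\tilde\Theta(d/\varepsilon)$ trajectories, against $\tilde\Theta(d^2/\varepsilon^2)$ with pairs, and the number of labels is the same up to logarithms. Finally, for general function classes and unknown dynamics, we show that the preferences contribute only polylogarithmically in $N$ to the regret.

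## 1 Introduction

In preference-based reinforcement learning (PbRL), an agent generates trajectories and an overseer says which of two trajectories is better. Learning consumes two resources, trajectories and labels. The usual protocol spends two fresh trajectories on each label, so its theory does not distinguish them. Yet only the trajectories incur regret, and in robotics or medicine they can be much the costlier of the two.

Chen et al. (2022) separated the two resources by introducing RL with $n$-wise comparisons. In each of $K$ episodes, the agent generates $n$ trajectories and receives all $\binom n2$ labels. The preference term in their regret bound grows like $\sqrt K$ and has no polynomial dependence on $n$. This suggests that the usual $\sqrt N$ regret over $N$ trajectories comes from comparing in small groups.

Fixed groups cannot remove it, however. The first group is chosen without data and can cost $\Omega(n)$, and $n+\sqrt{N/n}$ is at least of order $N^{1/3}$. So we ask: *what is the optimal regret if the agent decides how many trajectories to compare at once?*

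Two difficulties arise. First, the $\binom n2$ labels concern only $n$ random trajectories, which may miss the informative pairs. Second, the policy is frozen during a group. A large group keeps paying for errors that a small group would have corrected, while a small group forgoes the quadratic number of labels. Different directions of the parameter space may call for different sizes.

Our contributions are as follows.

- We determine the minimax regret up to constants, for every cap $n$, under generalized linear preferences, known dynamics and adversarial initial states (Theorems 4.1 and 4.3). The algorithm chooses the group size that maximizes a log-determinant gain per trajectory. The conflict between directions costs exactly a factor $\log d$.
- For a fixed initial state, we prove a lower bound of $\Omega(d\sqrt{N/n}+d\log N)$ (Theorem 4.4). We also show that one algorithm is near-optimal in trajectories and in labels at once (Corollary 4.2).
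- For classes of bounded Eluder dimension and unknown dynamics, we give an optimistic algorithm whose bound holds uniformly in $n$ (Theorem 5.1). Its preference term is polylogarithmic in $N$ when $n=N$.

## 2 Related Work

**Preference-based RL.** Pacchiano et al. (2021) and Chen et al. (2022) prove $\sqrt N$-type regret bounds for trajectory pairs. The latter paper is our starting point. It treats a fixed group size, and its lower bound concerns pairs only. For intransitive preferences, we use the von Neumann winner (Dudík et al., 2015; Wang et al., 2023) and the best-response regret (Saha & Krishnamurthy, 2022).

**Comparisons beyond Pairs.** Multi-dueling bandits also reveal many duels per round (Brost et al., 2016; Sui et al., 2017). Du et al. (2020) let the group size vary and prove logarithmic bounds for finitely many arms, but these bounds diverge as the gaps vanish. Lee et al. (2025) study Plackett–Luce rankings and obtain error $\tilde O(d/\sqrt N)$ from $N$ items offered in equal groups. Sankagiri et al. (2025) compare each new item with one past item and obtain $\sqrt N$ regret.

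**Logarithmic Worst-case Regret.** Quantum reward oracles give another quadratic saving, and hence polylogarithmic regret (Wan et al., 2023). Section 5 borrows from that work the idea of making a stage's length inversely proportional to a confidence width. Quantum linear bandits have regret $\Omega(d^{3/2}\log(1+N/d^{3/2}))$ (Liu et al., 2026), so the nearly linear dependence on $d$ found here is not a generic consequence of a quadratic saving. Like their proof, our proof of Theorem 4.4 bounds information by regret.

**Posterior Sampling.** We build on the analysis of Russo & Van Roy (2016), the posterior-covariance potential of Hamidi & Bayati (2021), and the minimax argument of Bubeck et al. (2015). Posterior sampling has been studied for group self-play (Sui et al., 2017) and for zero-sum games (Abe et al., 2026). The new ingredient here is the rule for the group size and its analysis in Lemma A.3. For ordinary linear bandits, Li et al. (2019) prove a $d\sqrt{N\log N}$ lower bound by exposing a parameter one scale at a time. Theorem 4.3 uses this idea, with an adversary that responds to what the agent has learned.

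## 3 Preliminaries

Logarithms are natural unless a base is shown. The notation $\tilde O$, $\tilde\Theta$ hides logarithmic factors.

### 3.1 RL with Chosen Group Sizes

Let $(\mathcal S,\mathcal A,H,\mathbb P)$ be an episodic MDP. We take $\mathcal S$ and $\mathcal A$ finite, and no bound depends on their sizes. The kernel $\mathbb P$ may be stochastic, and it is known except in Section 5. Policies are mixtures of deterministic history-dependent policies.

The overseer prefers $\tau$ to $\tau'$ with probability $\mathbb T(\tau,\tau')=1-\mathbb T(\tau',\tau)$. We write $\mathbb T(\pi,\pi')$ for its mean over independent trajectories of $\pi$ and $\pi'$ from the current initial state.

Fix $2\le n\le N$. Episode $k$ proceeds as follows.

1. An initial state $s_k$ is revealed. It is chosen by an arbitrary rule, which may depend on $\mathbb T$ and on past states, trajectories and labels.
2. The agent chooses a size $1\le n_k\le n$ and policies $\pi_{k,1},\dots,\pi_{k,n_k}$, and runs each once from $s_k$.
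3. Every pair of these trajectories receives one Bernoulli label with mean given by $\mathbb T$. The labels are conditionally independent.

The interaction ends when $\sum_kn_k=N$. Define
$$\mathrm{Reg}(N)=\sum_{k,i}\Big(\max_\pi\mathbb T(\pi,\pi_{k,i})-\tfrac12\Big),\qquad \mathrm{Reg}^*(N)=\sum_{k,i}\Big(\mathbb T(\pi_k^*,\pi_{k,i})-\tfrac12\Big).$$
Here $\pi_k^*$ is a *von Neumann winner* at $s_k$, meaning that $\mathbb T(\pi_k^*,\pi)\ge\frac12$ for all $\pi$. One exists by the minimax theorem.

The quantity $\mathrm{Reg}^*$ is the regret of Chen et al. (2022). All summands are nonnegative, and $\mathrm{Reg}^*\le\mathrm{Reg}$. In Section 4 the upper bound is for $\mathrm{Reg}$, and the lower bounds hold for both.

### 3.2 Generalized Linear Preferences

In Section 4 we assume
$$\mathbb T_\theta(\tau,\tau')=\tfrac12+F\big(\psi(\tau,\tau')^\top\theta\big).$$
The feature map $\psi(\tau,\tau')=-\psi(\tau',\tau)\in\mathbb R^d$ is known. The unknown $\theta$ lies in $\Theta=\{\theta:\|\theta\|_\psi\le\frac12\}$, where $\|\theta\|_\psi=\max_{\tau,\tau'}|\psi(\tau,\tau')^\top\theta|$.

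The known link $F:[-\frac12,\frac12]\to[-\frac12,\frac12]$ is odd. Its difference quotients lie in $[\kappa_-,\kappa_+]$, where $0<\kappa_-\le1\le\kappa_+$. We put $\kappa=\kappa_-/\kappa_+$.

**Remark 3.1.** The choice $F(x)=x$ gives linear preferences. The choice $F(x)=(1+e^{-2Bx})^{-1}-\frac12$ covers the Bradley–Terry model with logits bounded by $B$. Since $\psi$ need not be a difference of trajectory features, preference cycles are allowed.

The minimax regret is
$$\mathfrak R(d,n,N)=\sup_{\text{MDP},\,\psi}\ \inf_{\text{agent}}\ \sup_{\theta,\,\text{rule}}\ \mathbb E\,\mathrm{Reg}(N).$$
We write $\mathfrak R_{\rm fix}\le\mathfrak R$ for the same quantity with a single initial state.

For the upper bound we may assume that the features span $\mathbb R^d$. Take as a basis $d$ features of largest absolute determinant (a barycentric spanner; Awerbuch & Kleinberg, 2004). By Cramer's rule, in these coordinates
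$$\|\psi(\tau,\tau')\|_\infty\le1,\qquad\|\theta\|_\infty\le\tfrac12.\tag{1}$$
Let $\Theta_0\subset\Theta$ be an $N^{-3}$-net for $\|\cdot\|_\psi$ with $|\Theta_0|\le(1+N^3)^d$.

## 4 Main Results for Generalized Linear Preferences

We first describe the algorithm and its regret bound, and then give the lower bounds.

### 4.1 Algorithm

Algorithm 1 takes a prior on pairs consisting of a parameter in $\Theta_0$ and an initial-state rule. Its guarantee holds for every prior, and minimax duality then gives a worst-case guarantee.

> **Algorithm 1: Round-robin Posterior Sampling**
>
> Let $M$ be the largest power of two with $M\le n/2$. In episode $k$:
>
> 1. Observe $s_k$ and compute the posterior $\nu_k$ of $\theta$. Put $C_k=\mathrm{Cov}_{\nu_k}(\theta)+N^{-2}I$.
> 2. Find a policy $\pi_k$ satisfying (2).
> 3. Choose $m_k\in\{1,2,4,\dots,M\}$ maximizing $g_k(m)/m$, with $g_k$ as in (3).
> 4. Run $\pi_k$ independently $2m_k$ times, or until the budget ends, and observe all labels.

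**The Policy.** We play a policy that equals the posterior mixture of best responses to itself:
$$\pi_k=\sum_\theta\nu_k(\theta)\,\pi_{k,\theta},\qquad\pi_{k,\theta}\in\arg\max_\pi\mathbb T_\theta(\pi,\pi_k).\tag{2}$$
Policies form a simplex on which $\mathbb T_\theta$ is bilinear. The correspondence in (2) therefore has nonempty convex values and a closed graph, and Kakutani's theorem gives a solution.

**The Group Size.** Let $z_1,z_2,\dots$ be independent copies of $C_k^{1/2}\psi(\tau,\tau')$, where $\tau,\tau'$ are independent trajectories of $\pi_k$. Define
$$g_k(m)=\mathbb E\log\det\Big(I+m\sum_{i=1}^mz_iz_i^\top\Big).\tag{3}$$
This measures the gain from $m$ independent pairs labelled $m$ times each. Lemma A.2 shows that labelling every pair once gains at least as much.

### 4.2 Regret Upper Bound

**Theorem 4.1.** *There is a universal constant $C$ such that, for all $d\ge1$ and $2\le n\le N$,*
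$$\mathfrak R(d,n,N)\le C\,\frac{\kappa_+}{\kappa_-}\,d\sqrt{\frac{N\log N}{n}}+C\,\frac{\kappa_+}{\kappa_-^2}\,d\log(2d)\log N.$$

The bound does not depend on $H$. The proof is in Appendix A. In the rest of this section, asymptotic constants may depend on $\kappa_\pm$.

**Corollary 4.2 (Trajectories and Labels).** *Fix the initial state, and let $d\ge2$ and $0<\varepsilon\le\kappa/32$. Suppose the goal is to output $\hat\pi$ with $\mathbb E\max_\pi\mathbb T(\pi,\hat\pi)\le\frac12+\varepsilon$. With unrestricted groups, one algorithm achieves this using*
$$O\Big(\frac{d\log d}{\varepsilon}\log\frac d\varepsilon\Big)\text{ trajectories}\qquad\text{and}\qquad\tilde O(d^2/\varepsilon^2)\text{ labels}.$$
*In the worst case, every algorithm needs $\Omega(d^2/\varepsilon^2)$ labels. It therefore needs $\Omega(d/\varepsilon)$ trajectories, and $\Omega(d^2/\varepsilon^2)$ trajectories if $n=2$.*

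### 4.3 Information-Theoretic Lower Bounds

Both terms in Theorem 4.1 are sharp, including their logarithms.

**Theorem 4.3.** *There is a universal constant $c>0$ such that, for $d\ge2$, $N\ge d^3$ and $2\le n\le N$,*
$$\mathfrak R(d,n,N)\ge c\kappa\Big(d\sqrt{N\log N/n}+d\log d\,\log N\Big).$$

The factor $\log d$ has a simple source. Suppose the agent faces $d$ unknown signs with stakes $\epsilon,\epsilon/2,\dots,\epsilon/d$. A group of size $m$ costs about $m\epsilon\log d$. It resolves only the signs with stakes above $1/m$, and there are about $m\epsilon$ of them. Every group size therefore pays $\log d$ per sign. In Appendix B, the initial states renew this situation until order $d\log N$ signs have been used.

With a fixed initial state there is no such renewal. The agent might then hope to explore briefly and reuse those trajectories in all later comparisons. Even this does not give bounded regret.

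**Theorem 4.4.** *There is a universal constant $c>0$ such that, for $d\ge2$, $N\ge d^2$ and $2\le n\le N$,*
$$\mathfrak R_{\rm fix}(d,n,N)\ge c\kappa\big(d\sqrt{N/n}+d\log N\big).$$
*The bound $c\kappa\,d\log N$ holds even if trajectories are chosen one at a time and each is immediately compared with all earlier ones.*

Appendix C proves this theorem and Corollary 4.2. All our hard instances have deterministic dynamics and preferences induced by a utility.

## 5 General Function Approximation with Unknown Transitions

We now show that the saving persists in the full generality of Chen et al. (2022).

### 5.1 Setup and Learning Objective

The initial state is fixed, and the objective is $\mathrm{Reg}^*$. The preference $\mathbb T$ and the kernel $\mathbb P$ lie in known compact classes $\mathcal F_{\mathbb T}$ and $\mathcal P$. Let $\mathcal F_{\mathbb P}$ consist of the maps $(s,a,V)\mapsto\mathbb P'V(s,a)$ for $\mathbb P'\in\mathcal P$, where $V:\mathcal S\to[0,1]$.

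A point $x$ is *$\epsilon$-independent* of $x_1,\dots,x_t$ if some $g\in\mathcal F-\mathcal F$ has $\sum_ig(x_i)^2\le\epsilon^2$ and $|g(x)|>\epsilon$. The *$\alpha$-Eluder dimension* is the greatest length of a sequence in which, for a common $\epsilon\ge\alpha$, each point is $\epsilon$-independent of its predecessors (Russo & Van Roy, 2013).

Put $\alpha=1/(NH)$. For $\circ\in\{\mathbb T,\mathbb P\}$, let $d_\circ\ge1$ bound the $\alpha$-Eluder dimension of $\mathcal F_\circ$, and set
$$\beta_\circ=c_0\log\big(\mathcal N(\mathcal F_\circ,\alpha^2)/\alpha\big).$$
Here $\mathcal N$ is the sup-norm covering number and $c_0$ is a large universal constant.

### 5.2 Algorithm

We use the confidence sets of Chen et al. (2022). The set $\mathcal B_{\circ,k}$ contains the models whose summed squared distance from the least-squares fit, on past data, is at most $\beta_\circ$. A transition from $(s,a)$ in episode $k$ is regressed on a target $V$ attaining
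$$b_k(s,a)=\max_V\ \max_{\mathbb P',\mathbb P''\in\mathcal B_{\mathbb P,k}}(\mathbb P'-\mathbb P'')V(s,a).$$
Write $\mathcal B_k=\mathcal B_{\mathbb T,k}\times\mathcal B_{\mathbb P,k}$. Let $\mathbb T'_{\mathbb P'}(\pi,\pi')$ denote the preference between two policies in the model $(\mathbb T',\mathbb P')$.

> **Algorithm 2: Round-robin Optimistic Planning**
>
> In episode $k$:
>
> 1. Let $\Pi_k$ be the set of policies that are von Neumann winners in some model of $\mathcal B_k$.
> 2. Maximize $\mathbb T'_{\mathbb P'}(\pi,\pi')-\frac12$ over $\pi,\pi'\in\Pi_k$ and $(\mathbb T',\mathbb P')\in\mathcal B_k$. Call the value $w_k\ge0$ and the maximizing policies $\pi_k,\pi_k'$.
> 3. Set $m_k=\min\{\lfloor n/2\rfloor,\lceil\sqrt{\beta_{\mathbb T}}/w_k\rceil\}$, with $1/0=\infty$.
> 4. Run each of $\pi_k,\pi_k'$ for $m_k$ trajectories, or until the budget ends. Record the transitions and the $m_k^2$ labels between the two halves.

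### 5.3 Theoretical Guarantees

**Theorem 5.1.** *For all $2\le n\le N$, Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{Reg}^*(N)\le\tilde O\Big(\sqrt{d_{\mathbb P}\beta_{\mathbb P}HN}+\sqrt{d_{\mathbb T}\beta_{\mathbb T}N/n}+(d_{\mathbb T}+d_{\mathbb P})\sqrt{\beta_{\mathbb T}}\Big).$$
*The hidden factor is $O(\log^2(NH))$. If $\mathbb P$ is known, the terms containing $d_{\mathbb P}$ are absent.*

The proof is in Appendix D. With $N=nK$, the first two terms are the rate in Theorem 5.1 of Chen et al. (2022). That rate requires $K$ to be large relative to $n$, because of the cost of the first group. Our bound has no such restriction.

For known dynamics and $n=N$, the bound is $\tilde O(d_{\mathbb T}\sqrt{\beta_{\mathbb T}})$. For linear classes this is $\tilde O(d^{3/2})$, which is why Theorem 4.1 needs a different argument. With unknown dynamics a $\sqrt N$ term is unavoidable, since the problem contains a two-armed bandit even when $\mathbb T$ is known.

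## 6 Conclusion

When the agent chooses its group sizes, the regret due to unknown preferences can be logarithmic in the number of trajectories. We found the exact rate for generalized linear preferences with known dynamics and adversarial initial states.

Several questions remain. For a fixed initial state, our bounds differ by $\sqrt{\log N}$ in the first term and by $\log d$ in the second. We have not optimized the dependence on the link, and we do not know whether the last term of Theorem 5.1 is sharp. Our guarantees are statistical, and we make no claim of computational efficiency. They also rely on conditionally independent labels, so they do not cover labels read off a single ranking.

## References

Abe, K., Ariu, K., and Wang, P.-A. Thompson sampling for learning in zero-sum games. arXiv:2610.18899, 2026.

Awerbuch, B. and Kleinberg, R. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. *STOC*, 2004.

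Ayoub, A., Jia, Z., Szepesvári, C., Wang, M., and Yang, L. Model-based reinforcement learning with value-targeted regression. *ICML*, 2020.

Brost, B., Seldin, Y., Cox, I., and Lioma, C. Multi-dueling bandits and their application to online ranker evaluation. *CIKM*, 2016.

Bubeck, S., Dekel, O., Koren, T., and Peres, Y. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

Chen, X., Zhong, H., Yang, Z., Wang, Z., and Wang, L. Human-in-the-loop: Provably efficient preference-based reinforcement learning with general function approximation. *ICML*, 2022.

Cohen, M., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. *ITCS*, 2015.

Du, Y., Wang, S., and Huang, L. Dueling bandits: From two-dueling to multi-dueling. *AAMAS*, 2020.

Dudík, M., Hofmann, K., Schapire, R., Slivkins, A., and Zoghi, M. Contextual dueling bandits. *COLT*, 2015.

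Hamidi, N. and Bayati, M. The elliptical potential lemma for general distributions with an application to linear Thompson sampling. arXiv:2102.07987, 2021.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

Kong, D., Salakhutdinov, R., Wang, R., and Yang, L. Online sub-sampling for reinforcement learning with general function approximation. arXiv:2106.07203, 2021.

Lee, J., Yi, S., and Oh, M. Preference-based reinforcement learning beyond pairwise comparisons: Benefits of multiple options. *NeurIPS*, 2025.

Li, Y., Wang, Y., and Zhou, Y. Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*, 2019.

Liu, M., Li, Z., and Lui, J. Regret bounds for quantum linear bandits. arXiv:2611.15237, 2026.

Pacchiano, A., Saha, A., and Lee, J. Dueling RL: Reinforcement learning with trajectory preferences. arXiv:2111.04850, 2021.

Russo, D. and Van Roy, B. Eluder dimension and the sample complexity of optimistic exploration. *NIPS*, 2013.

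Russo, D. and Van Roy, B. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

Saha, A. and Krishnamurthy, A. Efficient and optimal algorithms for contextual dueling bandits under realizability. *ALT*, 2022.

Sankagiri, S., Etesami, J., Fatemi, P., and Grossglauser, M. Recycling history: Efficient recommendations from contextual dueling bandits. arXiv:2508.18841, 2025.

Sui, Y., Zhuang, V., Burdick, J., and Yue, Y. Multi-dueling bandits with dependent arms. *UAI*, 2017.

Wan, Z., Zhang, Z., Li, T., Zhang, J., and Sun, X. Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. *AAAI*, 2023.

Wang, Y., Liu, Q., and Jin, C. Is RLHF more difficult than standard RL? arXiv:2306.14111, 2023.

## A Proof of Theorem 4.1

In the analysis we complete the last group even if it exceeds the budget. This can only increase the regret. At most $2N$ trajectories are then used, so $\sum_km_k\le N$.

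Let $\mathcal H_k$ be the history up to and including $s_k$. Let $G_k$ be the sum of $\psi\psi^\top$ over the pairs labelled in episode $k$. After the last episode, let $\mathcal H_k$ be the full history, define $C_k$ from it as before, and set $G_k=0$.

**Lemma A.1.** *For every prior,*
$$\mathbb E\sum_k\log\det(I+C_kG_k)\le\Gamma:=7\kappa_-^{-2}d\log N.$$

*Proof.* Apply $\log\det X\le\operatorname{tr}X-d$ to $X=C_{k+1}^{1/2}(C_k^{-1}+G_k)C_{k+1}^{1/2}$. This gives
$$\log\det(I+C_kG_k)\le\log\frac{\det C_k}{\det C_{k+1}}+\big[\operatorname{tr}(C_k^{-1}C_{k+1})-d\big]+\operatorname{tr}(G_kC_{k+1}).$$
The first terms telescope. By (1), Hadamard's inequality and $C_k\succeq N^{-2}I$, their sum is at most $d\log(1+N^2/4)$. The bracket has nonpositive mean, because the law of total variance gives $\mathbb E[C_{k+1}\mid\mathcal H_k]\preceq C_k$.

For the last term, reveal the labels of episode $k$ one at a time, after its trajectories. Let label $o_t$ have feature $\psi_t$, and let $\mathcal G_t$ be the history just before it. By (1) and the law of total variance,
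$$\mathbb E\operatorname{tr}(G_kC_{k+1})\le\mathbb E\sum_{t\text{ in episode }k}\Big(\operatorname{Var}(\psi_t^\top\theta\mid\mathcal G_t)+\frac d{N^2}\Big).$$
Pinsker's inequality and the lower slope bound on $F$ give
$$I(\theta;o_t\mid\mathcal G_t)\ge2\,\mathbb E\operatorname{Var}\big(F(\psi_t^\top\theta)\mid\mathcal G_t\big)\ge2\kappa_-^2\,\mathbb E\operatorname{Var}(\psi_t^\top\theta\mid\mathcal G_t).$$
By the chain rule, these mutual informations sum to at most $\log|\Theta_0|$. There are at most $2N^2$ labels. Since $N\ge2$, the total is at most
$$d\log(1+N^2/4)+\frac{d\log(1+N^3)}{2\kappa_-^2}+2d\le\Gamma.\qquad\square$$

The next lemma uses Hoeffding's (1963) decomposition into matchings.

**Lemma A.2.** $\mathbb E[\log\det(I+C_kG_k)\mid\mathcal H_k]\ge g_k(m_k)$.

*Proof.* Write $m=m_k$ and split the group into $\tau_i,\tau_i'$ for $i\in\mathbb Z_m$. With $z_{ij}=C_k^{1/2}\psi(\tau_i,\tau_j')$,
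$$C_k^{1/2}G_kC_k^{1/2}\succeq\frac1m\sum_{j\in\mathbb Z_m}\Big(m\sum_iz_{i,i+j}z_{i,i+j}^\top\Big).$$
For each $j$, the vectors $z_{i,i+j}$ are independent and have the law in (3). The claim follows because $\log\det$ is monotone and concave. $\square$

The following lemma is the main step. It shows that some group size gains enough to pay for its regret. The reweighting in Step 1 is a version of the leverage-reducing weights of Cohen et al. (2015).

**Lemma A.3.** *Let $(\xi,z)$ be a finitely supported pair of vectors in $\mathbb R^d$, possibly dependent, with $\mathbb E\xi\xi^\top\preceq I$ and $|\xi^\top z|\le1$. Define $g(m)$ as in (3) from independent copies of $z$. Put $\gamma=\max_{m\in\{1,2,4,\dots,M\}}g(m)/m$ and $J=\log_2(4d)$. Then*
$$\mathbb E|\xi^\top z|\le20J\gamma+\sqrt{8d\gamma/M}.$$

*Proof.* If $\gamma=0$ then $z=0$, and if $\gamma>1/8$ the claim is trivial. Assume $0<\gamma\le1/8$.

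*Step 1: one group size.* Fix a power of two $m\le M$. For weights $w:\operatorname{supp}(z)\to[0,1]$, put $W=I+m^2\,\mathbb E[w(z)zz^\top]$. By Brouwer's theorem, there are weights satisfying
$$w(z)=1/\max\{1,\ m\,z^\top W^{-1}z\}.$$
Let $u=\sqrt{m\,w(z)}\,W^{-1/2}z$. Then $\|u\|\le1$, with equality whenever $w(z)<1$. Also $m\,\mathbb Euu^\top=I-W^{-1}$. Writing $\Delta=\operatorname{tr}(I-W^{-1})$, we get $\Pr(w(z)<1)\le\Delta/m$.

Let $A=\sum_{i=1}^mu_iu_i^\top$, where $u_i$ is built from the copy $z_i$. Then $\mathbb E\operatorname{tr}A=\Delta$ and
$$\mathbb E\operatorname{tr}A^2\le m\,\mathbb E\|u\|^4+\operatorname{tr}\big[(I-W^{-1})^2\big]\le2\Delta.$$
Since $W\succeq I$ and $w\le1$, we have $\det(I+A)\le\det(I+m\sum_iz_iz_i^\top)$. The inequality $\log(1+x)\ge x/2-x^2/8$ for $x\ge0$ now gives $g(m)\ge\Delta/4$. Denoting these weights and this matrix by $w_m$ and $W_m$, we conclude that
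$$\Pr(w_m(z)<1)\le4\gamma,\qquad\operatorname{tr}(I-W_m^{-1})\le4\gamma m.\tag{4}$$

*Step 2: combining sizes.* Let $m_0$ be the largest power of two not exceeding $\min\{M,1/(8\gamma)\}$. Let $m_1$ be the largest not exceeding $\min\{M,d/(8\gamma)\}$. Let $\mathcal M$ be the set of powers of two in $[m_0,m_1]$. Since $m_1<2dm_0$, we have $|\mathcal M|\le J$.

Let $E$ be the event that $w_m(z)=1$ for all $m\in\mathcal M$. Let $x_1^2,\dots,x_d^2$, with $x_i\ge0$, be the eigenvalues of $S=\mathbb E[\mathbf 1_Ezz^\top]$. By (4) and coordinatewise Cauchy–Schwarz in an eigenbasis of $S$,
$$\mathbb E|\xi^\top z|\le\Pr(E^c)+\sum_ix_i\le4J\gamma+\sum_ix_i.\tag{5}$$
For $m\in\mathcal M$ we have $I+m^2S\preceq W_m$. Hence (4) gives
$$\sum_i\frac{mx_i^2}{1+m^2x_i^2}\le4\gamma\qquad(m\in\mathcal M).\tag{6}$$

*Step 3: summing the spectrum.* Since $4\gamma m_0\le\frac12$, inequality (6) at $m_0$ shows that every $x_i\le1/m_0$.

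If $x_i\ge1/m_1$, some $m\in\mathcal M$ therefore has $mx_i\in[1,2]$. The corresponding term in (6) is at least $2x_i/5$. Summing (6) over $\mathcal M$ shows that these $x_i$ total at most $10J\gamma$.

For the remaining indices, (6) at $m_1$ gives $\sum x_i^2\le8\gamma/m_1$. Their sum is thus at most $\sqrt{8d\gamma/m_1}$. Either $m_1=M$ or $m_1>d/(16\gamma)$, so this is at most $\sqrt{8d\gamma/M}+12\gamma$.

Substituting in (5) and using $J\ge2$ completes the proof. $\square$

**Proof of Theorem 4.1.** *Bayesian regret.* Condition on $\mathcal H_k$, and let $\bar\theta$ be the posterior mean. Draw $\theta\sim\nu_k$, then $\tau\sim\pi_{k,\theta}$, and independently $\tau'\sim\pi_k$. The posterior expected regret of one trajectory is
$$r_k=\mathbb EF(\psi(\tau,\tau')^\top\theta).$$
By (2), $\tau$ and $\tau'$ are marginally independent draws from $\pi_k$. Antisymmetry therefore gives $\mathbb EF(\psi(\tau,\tau')^\top\bar\theta)=0$. It follows that
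$$r_k\le\kappa_+\mathbb E|\xi^\top z|,\qquad\text{where }\xi=C_k^{-1/2}(\theta-\bar\theta),\quad z=C_k^{1/2}\psi(\tau,\tau').$$
Lemma A.3 applies with $\gamma=g_k(m_k)/m_k$ and yields
$$2m_kr_k\le\kappa_+\Big(40J\,g_k(m_k)+\sqrt{32d\,m_kg_k(m_k)/M}\Big).$$
Lemmas A.1 and A.2 give $\mathbb E\sum_kg_k(m_k)\le\Gamma$. By Cauchy–Schwarz, $\sum_km_k\le N$ and $M>n/4$, every prior satisfies
$$\mathbb E\,\mathrm{Reg}(N)\le\kappa_+\Big(40J\Gamma+\sqrt{128\,dN\Gamma/n}\Big).\tag{7}$$

*Worst-case regret.* There are finitely many histories, and hence finitely many deterministic initial-state rules. Randomized rules are mixtures of these. Associate with each agent its vector of expected regrets, indexed by $\Theta_0\times\{\text{deterministic rules}\}$. These vectors form a bounded convex set, because agents may randomize. By the minimax theorem, the infimum of the largest coordinate over this set is at most the right side of (7).

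Finally, replace an arbitrary $\theta\in\Theta$ by its nearest point in $\Theta_0$, keeping the rule fixed. Each preference probability changes by at most $\kappa_+N^{-3}$. The law of the interaction thus changes by at most $\kappa_+/(2N)$ in total variation. The regret lies in $[0,N/2]$ and changes pathwise by at most $\kappa_+N^{-2}$. Its mean therefore changes by at most $\kappa_+$, and the theorem follows. $\square$

## B Proof of Theorem 4.3

**Conventions for Appendices B and C.** Put $D=d-1$. A trajectory consists of an initial state and a string of actions in $\{\pm1\}$, with deterministic dynamics. It has a utility $u\in[-\frac18,\frac18]$ that is linear in $\theta=(\theta_1,\dots,\theta_D,1)$. We set
$$\mathbb T(\tau,\tau')=\tfrac12+F\big((u(\tau)-u(\tau'))/\kappa_+\big)\in[\tfrac14,\tfrac34].$$
This is an instance of Section 3.2, and it has two properties.

- A trajectory of highest utility is a best response to every policy. Hence $\mathrm{Reg}=\mathrm{Reg}^*$, and each trajectory costs at least $\kappa$ times its utility gap.
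- Changing $u(\tau)-u(\tau')$ by $x$ gives a KL divergence of at most $\frac{16}3x^2$ between the two label laws.

The parameter will be determined by an array $\sigma$ of independent uniform signs. We bound the average regret over $\sigma$. We may therefore fix the agent's randomness, including that of its policies, so that it chooses action strings deterministically.

**The Instance.** Let $q=\lfloor d/2\rfloor$ and $L=\lceil(\log_2N)/16\rceil$. Put $\theta_i=\sum_{l=1}^L\sigma_{i,l}4^{-l}$ for $i\le D$. We use one of two weight sequences, indexed by $j\le q$:
$$\text{(harmonic)}\quad\omega_j=\frac{qL}{960\,Nj},\qquad\qquad\text{(flat)}\quad\omega_j=\sqrt{\frac L{320\,nN}}.$$
Write $\bar\omega=\sum_j\omega_j$.

An initial state specifies, for each row $i\le D$, a sign string $b_i$ of length $\ell_i\le L$. Row $i$ is *live* if $\ell_i<L$. If at least $q$ rows are live, the first $q$ of them receive weights $w_i$ equal to $\omega_1,\dots,\omega_q$. All other weights are zero, and all weights are zero if fewer than $q$ rows are live. The utility of $a\in\{\pm1\}^D$ is
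$$u(a)=\sum_iw_ia_ie_i,\qquad e_i=4^{\ell_i+1}\Big(\theta_i-\sum_{l\le\ell_i}b_{i,l}4^{-l}\Big).$$
At every state, $|u|\le4^L\bar\omega$. The bounds $q\le N^{1/3}/2$, $L\le N^{1/16}$ and $4^L\le4N^{1/8}$ give $4^L\bar\omega\le\frac18$ for both sequences.

**The Adversary.** The strings $b_i$ start empty and are always true prefixes of the rows $\sigma_i$. Thus, in a live row, $e_i$ has sign $\sigma_{i,\ell_i+1}$ and $|e_i|\ge\frac23$.

Before each episode, the adversary examines the next sign of each live row. If one of these has posterior probability of being $+1$ outside $[\frac14,\frac34]$, it appends the first such sign to its prefix. It repeats this until no such sign remains. Each posterior is conditioned on the agent's history and all signs revealed so far.

**Lemma B.1.** *Let $\ell_i^{\rm end}$ be the final length of prefix $i$, and let $w_{k,i}$ be the weight of row $i$ in episode $k$. With $\varphi(x)=\min\{x^2,\sqrt x\}$,*
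$$\mathbb E\,\ell_i^{\rm end}\le160\,\mathbb E\sum_k\varphi(n_kw_{k,i}).$$

*Proof.* Let $Z$ be the transcript of revealed signs, agent moves and labels. Let $\sigma_{-i}$ denote the other rows. The revealed signs are determined by $Z$, so
$$I(\sigma_i;Z\mid\sigma_{-i})\ge\mathbb E\,\ell_i^{\rm end}\log2.$$
Expand the left side by the chain rule. The type of each next item is determined by the preceding transcript. Agent moves and signs from other rows contribute zero. Each revealed sign of row $i$ contributes at most the binary entropy $h(1/4)$, since also conditioning on $\sigma_{-i}$ can only reduce its conditional entropy.

Now $\log2-h(1/4)>\frac18$. Hence $\mathbb E\,\ell_i^{\rm end}$ is at most $8$ times the total contribution of the labels.

Consider one episode, and condition on $\sigma_{-i}$ and the transcript before its labels. Put $x=n_kw_{k,i}$. For an integer $j\ge0$, let $U$ be the next $j$ unrevealed signs of row $i$, or all of them if fewer remain. Setting the later signs to zero changes $e_i$ by at most $\frac434^{-j}$. It therefore changes each utility difference by at most $\frac83w_{k,i}4^{-j}$.

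Use the resulting label law as a reference distribution given $U$. The information in the episode's labels is then at most
$$H(U)+\frac{n_k^2}2\cdot\frac{16}3\Big(\frac83w_{k,i}4^{-j}\Big)^2\le j\log2+19x^2\,16^{-j},$$
where $H(U)$ is the entropy of $U$. If $x\le1$, take $j=0$. Otherwise take $j=\lceil\log_4x\rceil$, for which $j\log2\le\sqrt x$. In both cases the bound is at most $20\varphi(x)$. $\square$

**Proof of Theorem 4.3.** For $y>0$,
$$\sum_{j\ge1}\varphi(y/j)\le\int_0^\infty\varphi(y/t)\,dt=3y.$$
With harmonic weights, Lemma B.1 therefore gives
$$\mathbb E\sum_i\ell_i^{\rm end}\le480N\cdot\frac{qL}{960N}=\frac{qL}2.$$
With flat weights, $\varphi(x)\le x^2$ and $\sum_kn_k^2\le nN$ give the same bound.

If fewer than $q$ rows are ever live, then at least $d-q\ge q$ rows are fully revealed. By Markov's inequality, this has probability at most $\frac12$.

While at least $q$ rows are live, each weighted action is wrong with conditional probability at least $\frac14$. A wrong action loses utility at least $\frac43w_i$. Each trajectory then has conditional expected regret at least $\kappa\bar\omega/3$, so
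$$\mathbb E\,\mathrm{Reg}(N)\ge\kappa\bar\omega N/6.$$
For harmonic weights this is at least $\kappa qL\log(q+1)/5760$, which is $\Omega(\kappa d\log d\log N)$. For flat weights it is $\Omega(\kappa d\sqrt{N\log N/n})$. The larger of the two bounds is at least half their sum. $\square$

## C Proofs of Theorem 4.4 and Corollary 4.2

There is now a single initial state. The first lemma is the standard hypercube argument.

**Lemma C.1.** *Let $u(a)=w\sum_{i\le D}\sigma_ia_i$, where $0<Dw\le\frac18$. Any action string chosen after at most $1/(200w^2)$ labels has expected regret at least $\kappa Dw/2$.*

*Proof.* Flipping $\sigma_i$ changes each utility difference by at most $4w$. The KL divergence between the two transcripts is therefore at most $\frac{16}3\cdot\frac{16}{200}<\frac12$. By Pinsker's inequality, their total variation is at most $\frac12$. Hence $\Pr(a_i\ne\sigma_i)\ge\frac14$, and each such error loses utility $2w$. $\square$

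**Lemma C.2.** *Let $N\ge D$, and suppose each trajectory is immediately compared with all earlier ones. There is a family of instances on which every agent has average regret at least $\kappa DL/1024$, where $L=1+\lfloor\log_{128}(N/D)\rfloor$.*

*Proof.* Put $\lambda=1/128$ and $\theta_i=\sum_{l\le L}\sigma_{i,l}16^{-l}$. An action string is an array $a\in\{\pm1\}^{D\times L}$ with utility
$$u(a)=\frac1D\sum_iv_i(a),\qquad v_i(a)=\sum_{l=1}^L8^{-l}a_{i,l}\Big(\theta_i-\sum_{j<l}a_{i,j}16^{-j}\Big).$$
Each row describes a search for $\theta_i$ in a Cantor set, with a bet on each turn. We have $|u|\le\frac17\cdot\frac2{15}<\frac18$.

*Gaps.* Suppose row $i$ of $a$ first differs from $\sigma_i$ at position $j$. The first $j-1$ terms of $v_i(a)$ and $v_i(\sigma)$ agree. The $j$th term loses at least $\frac{28}{15}\lambda^j$. The later terms of $v_i(\sigma)$ are nonnegative, while those of $v_i(a)$ total at most $\frac17\cdot\frac{32}{15}\lambda^j$.

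Let $c_i(a)=\sum_l8^{-l}a_{i,l}$ be the coefficient of $\theta_i$ in $v_i(a)$. We obtain
$$v_i(\sigma)-v_i(a)\ge\lambda^j,\qquad|c_i(a)-c_i(\sigma)|\le3\cdot8^{-j}.\tag{8}$$
Let $Z_{i,j}$ be the expected number of trajectories whose row $i$ first errs at position $j$. Put $R_{i,j}=\lambda^jZ_{i,j}/D$ and $R=\sum_{i,j}R_{i,j}$. By (8), the expected regret is at least $\kappa R$. We may assume $R\le\lambda DL$, since otherwise we are done.

*Information.* Put $t_0=0$ and $t_l=D\lambda^{1-l}\le N$ for $1\le l\le L$. Consider the labels among the first $t_l$ trajectories. Let $\mathrm{KL}_{i,l}$ and $\mathrm{TV}_{i,l}$ compare their law under $\sigma$ with their law after flipping $\sigma_{i,l}$, averaged over $\sigma$.

The flip changes the utility difference of $a$ and $a'$ by $2\cdot16^{-l}|c_i(a)-c_i(a')|/D$. For any reals $y,y_1,\dots,y_t$,
$$\sum_{r<r'}(y_r-y_{r'})^2\le t\sum_r(y_r-y)^2.$$
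Take $y=c_i(\sigma)$ and apply (8). The chain rule gives
$$\mathrm{KL}_{i,l}\le\frac{192\,t_l}{256^lD^2}\Big(\sum_{j\le l}64^{-j}Z_{i,j}+64^{-l}t_l\Big)=192\Big(\lambda\sum_{j\le l}2^{j-l}R_{i,j}+\lambda^2\Big).$$
The factor $2^{j-l}$ limits how much an error at a coarse scale can reveal about finer scales. Summing,
$$\sum_{i,l}\mathrm{KL}_{i,l}\le384\lambda R+192\lambda^2DL\le576\lambda^2DL<DL/2.$$
Pinsker's and Jensen's inequalities give $\sum_{i,l}\mathrm{TV}_{i,l}\le DL/2$.

*Regret.* A trajectory numbered in $(t_{l-1},t_l]$ has $a_{i,l}\ne\sigma_{i,l}$ with probability at least $(1-\mathrm{TV}_{i,l})/2$. In that case its row $i$ contributes at least $\lambda^l/D$ to $R$. These intervals are disjoint and have lengths at least $t_l/2$. Therefore
$$R\ge\frac\lambda4\sum_{i,l}(1-\mathrm{TV}_{i,l})\ge\frac{\lambda DL}8.\qquad\square$$

**Proof of Theorem 4.4.** An agent with cap $n$ sees at most $nN/2$ labels. Apply Lemma C.1 with $w=1/(10\sqrt{nN})$, which satisfies $Dw\le\frac18$ because $N\ge d^2$. This gives regret at least $\kappa D\sqrt{N/n}/20$.

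The protocol of Lemma C.2 can simulate any choice of groups. Since $N/D\ge\sqrt N$, that lemma gives regret $\Omega(\kappa d\log N)$. Take the larger of the two bounds. $\square$

**Proof of Corollary 4.2.** Apply Theorem 4.1 with $n=N$, and let $\hat\pi$ be the uniform mixture of the $N$ executed policies. By convexity,
$$\mathbb E\max_\pi\mathbb T(\pi,\hat\pi)-\tfrac12\le\mathbb E\,\mathrm{Reg}(N)/N=O(d\log d\,\log N/N).$$
This gives the trajectory bound, and there are at most $N^2/2$ labels.

Conversely, apply Lemma C.1 with $w=4\varepsilon/(\kappa D)$ to a trajectory of $\hat\pi$. It shows that more than $\kappa^2D^2/(3200\varepsilon^2)$ labels are needed. $\square$

## D Proof of Theorem 5.1

Again complete the last group, so that $\sum_km_k\le N$. Each of the two regressions then has at most $\alpha^{-2}$ data points. Let $E_k$ be the event that episode $k$ occurs and $(\mathbb T,\mathbb P)\in\mathcal B_k$. Apply Lemma E.1 with $\epsilon=\alpha^2$ and $\delta=\alpha$. With probability at least $1-2\alpha$, the event $E_k$ holds in every episode that occurs.

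For each regression, list its inputs $x_1,x_2,\dots$ in order and define the sensitivities
$$\varsigma_t=\max_{g\in\mathcal F_\circ-\mathcal F_\circ}\frac{g(x_t)^2}{\beta_\circ+\sum_{r<t}g(x_r)^2}.$$
Let $\Lambda_{\circ,k}$ be their sum over episode $k$. Lemma E.2 gives $\sum_k\Lambda_{\circ,k}\le D_\circ$ for a deterministic $D_\circ=O(d_\circ\log^2(NH))$. If $\mathbb P$ is known, we may take $D_{\mathbb P}=0$.

**Lemma D.1.** *Suppose $\Lambda_{\circ,k}\le1$, and let $g$ be a difference of two members of $\mathcal B_{\circ,k}$. Then $g(x_t)^2\le14\beta_\circ\varsigma_t$ for every input $x_t$ of episode $k$.*

*Proof.* The quantity $\beta_\circ+\sum_{r<t}g(x_r)^2$ is at most $5\beta_\circ$ when the episode begins. Each input multiplies it by at most $1+\varsigma_t$. It therefore stays below $5e\beta_\circ\le14\beta_\circ$. $\square$

Let $(\mathbb T',\mathbb P')$ attain $w_k$, and let $(\mathbb T'',\mathbb P'')\in\mathcal B_k$ be a model in which $\pi_k'$ is a winner. Define
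$$B_k(\tau)=\min\Big\{1,\sum_{h<H}b_k(s_h,a_h)\Big\},$$
$$Y(\tau,\tau')=|\mathbb T'-\mathbb T''|(\tau,\tau')+4B_k(\tau)+4B_k(\tau')\in[0,9].$$
Put $X_k=m_k^{-1}\sum_{i,j}Y(\tau_i,\tau_j')$, where $\tau_i$ and $\tau_j'$ range over the two halves of the group. Let $Q=9\sqrt{\beta_{\mathbb T}}\ge9$.

**Lemma D.2.** *On $E_k$, we have $m_kw_k\le3\,\mathbb E[\min\{X_k,Q\}\mid\mathcal H_k]$.*

*Proof.* Fix a policy and a kernel in $\mathcal B_{\mathbb P,k}$. Couple its trajectory with a trajectory $\tau$ under $\mathbb P$, maximally at each step. While the two agree, they separate at step $h$ with probability at most $b_k(s_h,a_h)$.

The probability that they separate while the running sum of these widths along $\tau$ is at most $1$ is at most $\mathbb EB_k(\tau)$. The probability that this sum ever exceeds $1$ is also at most $\mathbb EB_k(\tau)$. So the two trajectory laws are within $2\mathbb EB_k(\tau)$ in total variation.

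Apply this to both policies and to both $\mathbb P'$ and $\mathbb P''$. Since $\mathbb T''_{\mathbb P''}(\pi_k,\pi_k')\le\frac12$,
$$w_k\le\mathbb T'_{\mathbb P'}(\pi_k,\pi_k')-\mathbb T''_{\mathbb P''}(\pi_k,\pi_k')\le\mathbb EY.$$

As in Lemma A.2, $X_k$ is an average of sums $S$, each consisting of $m_k$ independent copies of $Y$. Put $c_1=1-1/e$, so that $1-e^{-x}\ge c_1x$ on $[0,1]$. By concavity and $m_kw_k\le Q$,
$$\mathbb E\min\{X_k,Q\}\ge Q\big(1-\mathbb Ee^{-S/Q}\big)\ge Q\big(1-e^{-c_1m_kw_k/Q}\big)\ge c_1^2m_kw_k\ge\frac{m_kw_k}3.\qquad\square$$

**Proof of Theorem 5.1.** On $E_k$, every true winner belongs to $\Pi_k$. Each trajectory of the episode therefore has regret at most $w_k$. With $U=\mathbb E\sum_k\mathbf 1_{E_k}m_kw_k$, we get $\mathbb E\,\mathrm{Reg}^*(N)\le2U+1$.

At most $D_{\mathbb T}+D_{\mathbb P}$ episodes have $\Lambda_{\mathbb T,k}>1$ or $\Lambda_{\mathbb P,k}>1$. For these we bound $\min\{X_k,Q\}$ by $Q$. For any other episode, Lemma D.1, the choice of regression targets and Cauchy–Schwarz give
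$$X_k\le\sqrt{14\beta_{\mathbb T}\Lambda_{\mathbb T,k}}+4\sqrt{28\beta_{\mathbb P}\Lambda_{\mathbb P,k}m_kH}.$$

At most $3N/n$ episodes have $m_k=\lfloor n/2\rfloor$. Every other episode has $m_kw_k\ge\sqrt{\beta_{\mathbb T}}$. Thus
$$\mathbb E\sum_k\mathbf 1_{E_k}\le\frac{3N}n+\frac U{\sqrt{\beta_{\mathbb T}}}.$$
Summing Lemma D.2 and applying Cauchy–Schwarz again,
$$\frac U3\le Q(D_{\mathbb T}+D_{\mathbb P})+\sqrt{14\beta_{\mathbb T}D_{\mathbb T}\Big(\frac{3N}n+\frac U{\sqrt{\beta_{\mathbb T}}}\Big)}+4\sqrt{28\beta_{\mathbb P}D_{\mathbb P}HN}.$$
Finally, $(14\sqrt{\beta_{\mathbb T}}D_{\mathbb T}U)^{1/2}\le U/6+21\sqrt{\beta_{\mathbb T}}D_{\mathbb T}$. Rearranging proves the theorem. $\square$

## E Auxiliary Lemmas

**Lemma E.1** (Ayoub et al., 2020, Theorem 5, specialized to bounded responses). *Let $\mathcal F$ be a class of $[0,1]$-valued functions. Suppose the inputs $x_t$ are predictable and the responses lie in $[0,1]$, with conditional means $f^*(x_t)$ for some $f^*\in\mathcal F$. Fix $\epsilon>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the least-squares fits $\hat f_t$ satisfy, for all $t$,*
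$$\sum_{r\le t}(\hat f_t-f^*)^2(x_r)\le2\log\frac{2\mathcal N(\mathcal F,\epsilon)}\delta+4t\epsilon\Big(1+\sqrt{\log\frac{4t(t+1)}\delta}\Big).$$

The last lemma is a standard sensitivity bound (Kong et al., 2021), based on the counting argument of Russo & Van Roy (2013). We include a proof for completeness.

**Lemma E.2.** *For any sequence of $T\le\alpha^{-2}$ inputs, the sensitivities of Appendix D satisfy*
$$\sum_t\varsigma_t\le1+5d_\circ\lceil\log_2(1/\alpha)\rceil(1+\log T).$$

*Proof.* Let $g_t$ attain $\varsigma_t$. The indices with $|g_t(x_t)|\le\alpha$ contribute at most $T\alpha^2\le1$. Split the rest into $\lceil\log_2(1/\alpha)\rceil$ classes of the form $\epsilon<|g_t(x_t)|\le2\epsilon$, where $\epsilon\ge\alpha$.

Fix a class and $y\in(0,1]$. Each index of the class with $\varsigma_t\ge y$ has $\sum_{r<t}g_t(x_r)^2\le4\epsilon^2/y$. Place these indices in order into $\lfloor4/y\rfloor+1$ bins, putting $t$ in a bin whose current members satisfy $\sum_rg_t(x_r)^2\le\epsilon^2$. Such a bin exists by averaging.

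Each point is then $\epsilon$-independent of its predecessors in its bin, so each bin has at most $d_\circ$ members. Hence at most $5d_\circ/y$ indices of the class have $\varsigma_t\ge y$. The $j$th largest sensitivity in the class is therefore at most $5d_\circ/j$. Summing over $j$ and over the classes proves the lemma. $\square$
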